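# Thompson Sampling for Combinatorial Bandits: From Polynomial to Optimal Finite-Time Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson Sampling (TS) in linear combinatorial semi-bandits with $d$ independent subgaussian items, actions of size at most $m$ and minimal gap $\Delta$. Zhang and Combes bounded the regret of a variance-boosted TS by $O(d\ln m\ln T/\Delta)$, plus a $\ln\ln T$ term and a polynomial of high degree. We improve all three terms. Apart from an initialization cost, Gaussian TS with a shifted mean has regret $O(d(\ln T+m\ln d)/\Delta)$. A tilted and clipped variant has regret $O(d(\ln T+m)/\Delta)$ and $O(\sqrt{mdT})$, and we prove a matching finite-time lower bound. Both algorithms ignore $T$ and $\Delta$ and solve one linear maximization per round. We also sharpen the bound for the original algorithm, without modifying it.

## 1 Introduction and Setting

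A learner is given a set of actions $\mathcal A\subset\{0,1\}^d$, which we identify with subsets of $[d]$. In round $t$ it chooses $A(t)\in\mathcal A$, earns $A(t)^\top X(t)$ and sees $X_i(t)$ for $i\in A(t)$. The vectors $X(t)$ are i.i.d. with unknown mean $\mu^\star$. Their entries are independent and $\sigma^2$-subgaussian for a known $\sigma$:
$$\mathbb E\,e^{\lambda(X_i(t)-\mu_i^\star)}\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).$$

As in [1], the optimal action $A^\star$ is unique. Write $\Delta_A=(A^\star-A)^\top\mu^\star$ and $\Delta(t)=\Delta_{A(t)}$. The regret is
$$R(T,\mu^\star)=\mathbb E\sum_{t\le T}\Delta(t).$$
The smallest positive gap is $\Delta_{\min}$, the largest gap is $\Delta_{\max}$, and $m=\max_{A}\|A\|_1$. To exclude trivialities, we assume that $d\ge2$, that $|\mathcal A|\ge2$, and that every item belongs to some action.

TS draws a vector $\theta(t)$ from a posterior distribution and plays a maximizer of $A^\top\theta(t)$. It is therefore cheap whenever linear maximization over $\mathcal A$ is. The posterior is a design choice and need not match the law of the rewards. Zhang and Combes [1] showed that a well-chosen mismatch turns exponential regret into polynomial regret. We ask how small that regret can be made.

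## 2 Related Work and Contribution

In this section $\sigma=1$.

The regret of CUCB is $O(dm\ln T/\Delta_{\min})$ [2]. ESCB exploits independence and has leading term $O(d\ln m\ln T/\Delta_{\min})$ [3, 4, 5], but it maximizes a nonlinear index.

The design-based algorithm RegretMED [6] has no $\ln m$ factor. With probability $1-1/T$ its regret is
$$O\Big(\frac{d\ln(\iota T)+\bar\gamma\,\iota^2}{\Delta_{\min}}+d\Delta_{\max}\iota^2\Big),\qquad \iota=\Big\lceil\log\frac{4\Delta_{\max}}{\Delta_{\min}}\Big\rceil,$$
where $\bar\gamma=O(dm\ln d)$ is a squared Gaussian width. It takes $T$ as an input and is not oracle-efficient. For its oracle-efficient version, the numerator becomes the product $\bar\gamma\,\iota^2\ln(\iota T)$.

Standard TS has the same leading term as ESCB, with a remainder exponential in $m$ [7, 8, 9]. Exponential regret does occur [10]. The main theorem of [1] avoids it: the boosted sampler BG-CTS satisfies
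$$R(T,\mu^\star)\le C\frac{d\ln m}{\Delta_{\min}}\ln T+C'\frac{d^2m\ln m}{\Delta_{\min}}\ln\ln T+P,\tag{1}$$
where the degrees given for the polynomial $P$ in $m$, $d$ and $1/\Delta_{\min}$ are $30$, $10$ and $20$.

Among gap-free results, mirror descent attains $O(\sqrt{mdT})$ for bounded rewards [11]. Huang, Hu and Pan [12] obtain $\tilde O(m\sqrt{dT})$ for Gaussian TS and $\tilde O(\sqrt{mdT})$ with a shared Gaussian seed, also with sleeping arms. Gopalan [13] obtains $O(d\sqrt T)$ in linear bandits with one oracle call per round.

**Our contribution:**

**(i)** We give a sampler, TG-CTS, for which the whole right side of (1) is replaced by
$$O\Big(\frac{d(\ln T+m)}{\Delta_{\min}}+d\Delta_{\max}\Big).$$
A slightly refined form of this bound is optimal up to a universal constant, in the worst case over action sets.

**(ii)** We show that a one-line change to BG-CTS comes within a factor $\ln d$ of this bound, and loses that factor only in the term that does not depend on $T$. The resulting algorithm, SG-CTS, also adapts to the gap of each item.

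**(iii)** For BG-CTS itself we remove the factor $\ln m$ and the $\ln\ln T$ term from (1), and lower the degrees to $6$, $3$ and $6$.

Compared with [6], these algorithms reach the leading term $d\ln T/\Delta_{\min}$ with one oracle call per round and without knowing $T$, and no factor $\iota$ appears. On particular action sets, however, $\bar\gamma$ is smaller than our $dm$.

Several ingredients are borrowed. A bonus proportional to the inverse count, tuned by estimating the gap, appears in reward-biased maximum likelihood [14]. Optimistically tilted posteriors appear in [15], clipped samples in [8, 16], and shifted Gaussian samples in [17]. Looking for a second-best action one coordinate at a time goes back to [18]. Our design lemma is a weighted form of the Kiefer–Wolfowitz argument [19]. Charging pessimistic rounds to optimistic ones follows [20], and the proof of (iii) builds on the clean runs of [1].

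## 3 Algorithms

### 3.1 Notation

Let $N_i(t)$ be the number of observations of item $i$ before round $t$, and $\hat\mu_i(t)$ their average. Let $V(t)=\operatorname{diag}(1/N_i(t))$, and let $Z(t)$ be i.i.d. $\mathcal N(0,I_d)$ vectors independent of the rewards.

All three algorithms begin by playing, in round $i\le d$, an action containing $i$. This costs at most $d\Delta_{\max}$. The rules below apply to $t>d$.

### 3.2 BG-CTS

The algorithm of [1], with its parameter $\lambda=1$, maximizes $A^\top\theta(t)$ for
$$\theta(t)=\hat\mu(t)+\sigma\sqrt{2g(t)}\,V^{1/2}(t)Z(t),$$
where
$$g(t)=\frac{f(t)}{\ln t},\qquad f(t)=2\Big(\ln t+(m+2)\ln\ln t+\frac m2\ln(1+e)\Big).$$

### 3.3 SG-CTS

Shifted Gaussian CTS uses a constant variance factor and moves the mean instead. It maximizes $A^\top\theta(t)$ for
$$\theta_i(t)=\hat\mu_i(t)+\sigma\,\frac{b(N_i(t))+8Z_i(t)}{\sqrt{N_i(t)}},\qquad b(n)=2\sqrt{\ln\big(4d(1+\log_2n)^2\big)}.$$

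### 3.4 TG-CTS

Tilted Gaussian CTS runs in phases $k=0,1,\dots$ and never discards observations. In phase $k$, set $\eta=\eta_k=2^k$ and $n_k=\lceil d\eta^2/m\rceil$. In each round, draw
$$\theta_i(t)=\hat\mu_i(t)+\frac{3\sigma\eta}{N_i(t)}+\sigma\operatorname{clip}\Big(\frac{Z_i(t)}{\sqrt{N_i(t)}},\ \frac\eta{N_i(t)}+\frac1\eta\Big),$$
where $\operatorname{clip}(z,a)$ is the projection of $z$ on $[-a,a]$. Without clipping, this is a posterior sample for the Gaussian likelihood and the improper prior $\exp(3\eta\sum_i\mu_i/\sigma)$. Clipping can only act when $|Z_i(t)|>2$.

A phase has two parts.

**Opening.** For $n_k$ rounds, maximize $A^\top\theta(t)$. Let the leader $B$ be a most frequent action of these rounds.

**Test.** Start with $q=r=0$ and $j=1$, and write $\ell=m+\ln(1+r/n_k)$ for the current value of $r$. While $(q+d)\ell\le d\eta^2$, repeat the following.

1. Play a maximizer of
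$$A^\top\theta(t)+\frac{9\sigma\ell}{\eta}\,\mathbf 1\{A_j\ne B_j\}.$$
2. If $A(t)=B$, call the round a *confirmation*. Increase $r$ by one and move $j$ to the next item, cyclically.
3. Otherwise call the round a *challenge*, and increase $q$ by one.

The indicator is affine in $A$, so each round is still one linear maximization. The test tunes the tilt: $\eta$ doubles when the leader has a close competitor.

## 4 Main Results

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences. We have not optimized them.

**Theorem 1.** For every $T$, the regret of TG-CTS satisfies
$$R(T,\mu^\star)\le C\frac{\sigma^2d}{\Delta_{\min}}\Big[m+\ln\Big(1+\frac{T\Delta_{\min}^2}{\sigma^2dm}\Big)\Big]+Cd\Delta_{\max},$$
and also $R(T,\mu^\star)\le C\sigma\sqrt{mdT}+d\Delta_{\max}$.

Since $\ln(1+Tx)\le\ln T+x$, this gives the bound in (i). The proof uses only the fact that each sample lies in its clipping interval. For the next two algorithms, which are plain Gaussian samplers, the proofs rely on the randomization.

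**Theorem 2.** Let $\delta_i=\min_{A\ni i}\Delta_A$. For every $T$, the regret of SG-CTS satisfies
$$R(T,\mu^\star)\le C\sigma^2\sum_{i\in[d]}\frac{\ln T+m\ln d}{\max(\delta_i,\Delta_{\min})}+(d+3)\Delta_{\max}.$$

**Theorem 3.** For every $T$, the regret of BG-CTS satisfies
$$R(T,\mu^\star)\le C\frac{\sigma^2d}{\Delta_{\min}}\ln T+C\Delta_{\max}\Big[d+\Big(\frac{\sigma^2dm^2}{\Delta_{\min}^2}\Big)^3\Big].$$

**Theorem 4.** Let $d\ge2$, $1\le m\le d$, $0<\Delta\le\sigma$ and $T\ge\sigma^2dm/\Delta^2$. There is an action set on at most $d$ items, with actions of size at most $m$, with the following property. For every algorithm, there is an instance with independent $\mathcal N(\mu_i^\star,\sigma^2)$ rewards, a unique optimal action and all other gaps in $[\Delta,2\Delta]$, on which
$$R(T,\mu^\star)\ge c\,\frac{\sigma^2d}{\Delta}\Big[m+\ln\Big(1+\frac{T\Delta^2}{\sigma^2dm}\Big)\Big].$$

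On these instances $d\Delta_{\max}\le2\sigma^2d/\Delta$, so Theorems 1 and 4 match. Thus independence removes $m$ from the coefficient of $\ln T$, but an additive cost $\sigma^2dm/\Delta$ cannot be avoided. Both TG-CTS and SG-CTS apply to Bernoulli rewards with $\sigma=1/2$, where the correctly specified Beta sampler can have exponential regret [10].

## 5 Regret Analysis of TG-CTS

In all proofs we rescale so that $\sigma=1$. In the upper bounds we may assume $T>d$, and we only consider rounds $t>d$.

By independence, the successive observations of each item can be drawn in advance. Let $S_i(n)$ be the sum of the first $n$ centered observations of item $i$, so that $\hat\mu_i(t)-\mu_i^\star=S_i(N_i(t))/N_i(t)$. We write $\|\cdot\|_3$ for the $L^3$ norm of a random variable, and
$$M(t)=\max_{A\in\mathcal A}A^\top\theta(t)-{A^\star}^\top\mu^\star.$$
Whenever $A(t)$ attains this maximum,
$$M(t)+\Delta(t)=A(t)^\top(\theta(t)-\mu^\star).\tag{2}$$

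We will show that phase $k$ costs $O(d\eta_k)$ however long it lasts, and that it is unlikely to end once $\eta_k$ is large. The auxiliary lemmas are in Appendices B and C.

### 5.1 Deviations of the Thompson samples

Fix $k$ and write $\eta=\eta_k$. Note that $\eta^2\le d\eta^2/m\le n_k\le2d\eta^2/m$. Define
$$D_i(\eta)=\sup_{n\ge1}\frac{(-S_i(n)-\eta)_+}{n},\qquad G_i=1+\eta D_i(\eta),\qquad \Gamma_k=\frac1m\sum_{i\in A^\star}G_i,$$
$$F_k=\frac1{d\eta}\sum_{i\in[d]}\sum_{n\ge1}\Big(\frac{S_i(n)}n-\frac1\eta\Big)_+,\qquad J_k=\sum_{i\in[d]}\sup_{n\ge n_k}\Big(\frac{\eta S_i(n)}n-1\Big)_+.$$
Lemma 10 gives
$$\|G_i\|_3,\ \|\Gamma_k\|_3,\ \|F_k\|_3\le C,\qquad \mathbb Ee^{m\Gamma_k}\le(2e)^m,\qquad \mathbb Ee^{J_k}\le2^m.\tag{3}$$
Because of the clipping, every round of phase $k$ satisfies
$$\frac\eta{N_i(t)}-\frac{G_i}\eta\ \le\ \theta_i(t)-\mu_i^\star\ \le\ \frac{4\eta}{N_i(t)}+\frac1\eta+\frac{S_i(N_i(t))}{N_i(t)}.\tag{4}$$

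Summing $\eta/N_i(t)$ directly would lose a logarithm. We avoid this by comparing the counts with a deterministic allocation, which the algorithm never computes. Lemma 13, with costs $\Delta_A/\eta+m/\eta^2$, gives weights $x_A^k\ge0$ and a positive vector $\nu^k=\sum_Ax_A^kA$ such that
$$\sum_{i\in A}\frac\eta{\nu_i^k}\le\Delta_A+\frac m\eta\quad\text{for all }A\in\mathcal A,\tag{5}$$
$$\sum_Ax_A^k\Delta_A\le d\eta,\qquad\sum_Ax_A^k\le\frac{d\eta^2}m,\qquad\sum_i\nu_i^k\le d\eta^2.\tag{6}$$

Let the algorithm run forever, and let $t_k$ be the first round of phase $k$. Set
$$\Psi_k=\frac1d\sum_i\frac{\nu_i^k}{N_i(t_k)},\qquad\Xi_k=F_k+4+4\ln(1+8\Psi_k),$$
with $\Psi_k=0$ if phase $k$ never starts.

**Proposition 5.** Every finite set $\mathcal T$ of rounds of phase $k$ satisfies
$$\sum_{t\in\mathcal T}A(t)^\top(\theta(t)-\mu^\star)\le\frac12\sum_{t\in\mathcal T}\Delta(t)+\frac{3m}\eta|\mathcal T|+d\eta\,\Xi_k.$$

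**Proof.** By (4),
$$\theta_i(t)-\mu_i^\star\le\frac{4\eta}{N_i(t)}+\frac2\eta+\Big(\frac{S_i(N_i(t))}{N_i(t)}-\frac1\eta\Big)_+.$$
Sum over $t\in\mathcal T$ and $i\in A(t)$. Each pair $(i,N_i(t))$ occurs at most once, so the last terms total at most $d\eta F_k$. The middle terms total at most $2m|\mathcal T|/\eta$.

For the first terms, (5) shows that the items with $N_i(t)\ge8\nu_i^k$ contribute at most $\frac12(\Delta(t)+m/\eta)$ in round $t$. By Lemma 14(b) and concavity, the other items contribute in total at most
$$4\eta\sum_i\Big[1+\ln\Big(1+\frac{8\nu_i^k}{N_i(t_k)}\Big)\Big]\le4d\eta\,[1+\ln(1+8\Psi_k)].\qquad\square$$

### 5.2 Counts at the start of a phase

The next proposition is the central step. It says that each opening prepares the counts needed in the following phase.

**Proposition 6.** For all $k$, $\|\Psi_k\|_3\le C$ and $\|\Xi_k\|_3\le C$.

**Proof.** By (6), $\Psi_0\le1$. Suppose that phase $k+1$ starts. Apply (2) and Proposition 5 to the opening of phase $k$, and divide by $n_k\ge d\eta^2/m$. This shows that some opening round $t$ has
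$$M(t)\le\frac m\eta(3+\Xi_k).$$
In that round, (4) gives for every action $A$
$$\sum_{i\in A}\Big(\frac\eta{N_i(t)}-\frac{G_i}\eta\Big)\le A^\top(\theta(t)-\mu^\star)\le M(t)+\Delta_A.$$
Multiply by $x_A^{k+1}$ and sum over $A$. Use (6) with $2\eta$ in place of $\eta$, together with $N_i(t)\le N_i(t_{k+1})$. After division by $d\eta$,
$$\Psi_{k+1}\le14+4\Xi_k+\frac1{d\eta^2}\sum_i\nu_i^{k+1}G_i.$$
This also holds if phase $k+1$ never starts.

The vector $\nu^{k+1}$ is deterministic, so (3) and (6) bound the $L^3$ norm of the last term by $C$. Since $16\ln(1+8y)\le y/2+C$ for $y\ge0$, we obtain
$$\|\Psi_{k+1}\|_3\le\tfrac12\|\Psi_k\|_3+C.$$
Both claims follow. $\square$

### 5.3 Regret upper bound

The test can take place only if $\eta^2\ge m$, and then $n_k\ge d$. During the test, $\ell$ is nondecreasing and at least $m$. The stopping rule therefore allows at most $n_k$ challenges, and the values of $\ell$ at these challenges sum to at most $d\eta^2$.

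In opening rounds and confirmations, $A(t)^\top\theta(t)\ge{A^\star}^\top\theta(t)$. In a challenge, this holds up to an error $9\ell/\eta$, and these errors total at most $9d\eta$. Moreover, by (4),
$${A^\star}^\top\theta(t)\ge{A^\star}^\top\mu^\star-m\Gamma_k/\eta.\tag{7}$$

Put $W_k=9+\Gamma_k+\Xi_k$, so that $\|W_k\|_3\le C$. Combining the preceding facts with Proposition 5 gives, for every finite set $\mathcal T$ of rounds of phase $k$,
$$\sum_{t\in\mathcal T}\Delta(t)\le2W_k\Big(\frac m\eta|\mathcal T|+d\eta\Big).\tag{8}$$

#### 5.3.1 Regret due to one phase

Let $R_k$ be the sum of $\Delta(t)$ over the rounds $t\le T$ of phase $k$.

**Proposition 7.** For all $k$, $\|R_k\|_3\le Cd\eta_k$.

**Proof.** The opening, the challenges and the first $2n_k$ confirmations make up at most $4n_k\le8d\eta^2/m$ rounds. By (8) they cost at most $18d\eta W_k$.

It remains to treat the case where $B\ne A^\star$ and there are $r'>2n_k$ confirmations by time $T$. During the last $d$ of them, $j$ takes every value. One of them therefore has $B_j\ne A_j^\star$. In that round $t$, the counter satisfies $r\ge r'-d\ge r'/2>n_k$, and
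$$B^\top\theta(t)\ge{A^\star}^\top\theta(t)+9\ell/\eta.$$
Every $i\in B$ has $N_i(t)\ge n_k\ge\eta^2$, so (4) gives $B^\top(\theta(t)-\mu^\star)\le(6m+J_k)/\eta$. With (7), this yields
$$\eta\Delta_B+9m+9\ln(1+r/n_k)\le6m+J_k+m\Gamma_k.$$
Hence $r\le n_k\Lambda e^{-\eta\Delta_B/9}$, where $\Lambda=\exp((J_k+m\Gamma_k-3m)/9)$. The confirmations thus cost
$$r'\Delta_B\le2n_k\Lambda\,\Delta_Be^{-\eta\Delta_B/9}\le Cn_k\Lambda/\eta\le Cd\eta\Lambda.$$
By Hölder's inequality and (3),
$$\mathbb E\Lambda^3\le e^{-m}\,2^{m/3}(2e)^{m/3}=(4/e^2)^{m/3}\le1.\qquad\square$$

#### 5.3.2 End of a phase

**Proposition 8.** Let $L_k=m+\ln(1+T/n_k)$. If $\eta_k^2\ge2L_k$ and phase $k$ ends by time $T$, then $\eta_k\Delta_{\min}\le6L_kW_k$.

**Proof.** Let $s$ be the number of suboptimal plays in the phase. If $B\ne A^\star$, then $A^\star$ was played in at most half of the opening, so $s\ge n_k/2$. If $B=A^\star$, every challenge is suboptimal, and the stopping rule gives $s>d\eta^2/L_k-d$. In both cases $s\ge d\eta^2/(2L_k)$.

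Apply (8) to these $s$ rounds and divide by $s$:
$$\Delta_{\min}\le2W_k\Big(\frac m\eta+\frac{2L_k}\eta\Big)\le\frac{6L_kW_k}\eta.\qquad\square$$

#### 5.3.3 Putting everything together

Set
$$L=m+\ln\Big(1+\frac{T\Delta_{\min}^2}{dm}\Big),\qquad\bar\eta=\max\Big(\frac L{\Delta_{\min}},\sqrt{2L}\Big),$$
and let $k_0$ be the first index with $\eta_{k_0}\ge\bar\eta$. By Proposition 7, phases $0,\dots,k_0$ cost at most $Cd\bar\eta$ in expectation.

For $k\ge k_0$ we have $n_k\ge dm/\Delta_{\min}^2$. Hence $L_k\le L$ and $\eta_k^2\ge2L_k$. By Proposition 8, $R_{k+1}>0$ forces $6W_k\bar\eta/\eta_k\ge1$. Hölder's inequality then gives
$$\mathbb ER_{k+1}\le\frac{36\bar\eta^2}{\eta_k^2}\,\mathbb E[R_{k+1}W_k^2]\le\frac{36\bar\eta^2}{\eta_k^2}\,\|R_{k+1}\|_3\|W_k\|_3^2\le\frac{Cd\bar\eta^2}{\eta_k}.$$
These terms also sum to at most $Cd\bar\eta$. Since $\sqrt{2L}\le L/\Delta_{\min}+\Delta_{\min}/2$, the first bound of Theorem 1 follows.

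For the second bound, phase $k+1$ can start by time $T$ only if $n_k\le T$, which implies $\eta_k\le\sqrt{mT/d}$. Also $\eta_0=1\le\sqrt{mT/d}$. Summing Proposition 7 over the phases that can start gives $C\sqrt{mdT}$. $\square$

## 6 Regret Analysis of SG-CTS

Define
$$w_t(A)=\sum_{i\in A}\frac1{N_i(t)},\qquad u(t)=\sum_{i\in A(t)}\frac1{\sqrt{N_i(t)}},\qquad H(\epsilon)=\sum_{i\in[d]}\frac1{(\delta_i+\epsilon)^2},$$
and note that $\sqrt{w_t(A(t))}\le u(t)$. We measure the deviations in excess of the shift by the nonnegative variables $Y$ and $\zeta(t)$ given by
$$Y^2=\sum_i\sup_{n\ge1}\Big(\frac{|S_i(n)|}{\sqrt n}-b(n)\Big)_+^2,\qquad\zeta(t)^2=\sum_i\big(|Z_i(t)|-b(1)\big)_+^2.$$
By Lemma 11, $\mathbb Ee^{Y^2/8}\le e$ and $\mathbb Ee^{\zeta(t)^2/8}\le e$. These bounds do not depend on the dimension, which is why no exponential term appears.

Let $\beta=b(T)$. For $t\le T$, the Cauchy–Schwarz inequality gives
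$$A(t)^\top(\theta(t)-\mu^\star)\le(10\beta+Y)\,u(t)+8\zeta(t)\sqrt{w_t(A(t))}.\tag{9}$$
Let $\mathbb P_t$ denote probability conditional on all the pre-drawn observations and on $(Z(s))_{s<t}$. Under $\mathbb P_t$, the variable $Y$ is fixed. For each $A$, the variable $A^\top(\theta(t)-\mu^\star)$ is Gaussian, with standard deviation $8\sqrt{w_t(A)}$ and mean at least $-Y\sqrt{w_t(A)}$.

### 6.1 Exploration of every action

The next proposition shows that no action remains poorly observed, relative to its gap, for long. With the convention $e^{-\infty}=0$, let
$$\phi_t(\epsilon)=\max_{A\in\mathcal A}\exp\Big(-\frac{(\Delta_A+\epsilon)^2}{16\,w_t(A)}\Big).$$

**Proposition 9.** For every $\epsilon>0$,
$$\mathbb E\Big[e^{Y^2/32}\sum_{d<t\le T}\phi_t(\epsilon)\Big]\le Cm\beta^2H(\epsilon).$$

**Proof.** Let $p_t=\mathbb P_t(M(t)\ge\epsilon)$. The standard Gaussian tail satisfies $Q(y)\ge ce^{-y^2}$ for $y\ge0$. For a nonempty action $A$ and $x=(\Delta_A+\epsilon)/\sqrt{w_t(A)}$, we therefore have
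$$p_t\ge Q\big((x+Y)/8\big)\ge c\,e^{-(x^2+Y^2)/32}.$$
Thus $\phi_t(\epsilon)\le Ce^{Y^2/16}p_t^2$.

Let $z(t)=1+\lfloor\zeta(t)\rfloor$. Since $\mathbb E_tz(t)^4\le C$, Cauchy–Schwarz gives
$$p_t^2\le C\,\mathbb E_t\big[z(t)^{-4}\mathbf 1\{M(t)\ge\epsilon\}\big].$$
If $M(t)\ge\epsilon$ and $z(t)=z$, then (2) and (9) imply $(10\beta+Y+8z)u(t)\ge\Delta(t)+\epsilon$. By Lemma 14(a), on every sample path,
$$\sum_{d<t\le T}z(t)^{-4}\mathbf 1\{M(t)\ge\epsilon\}\le4mH(\epsilon)\sum_{z\ge1}\frac{(10\beta+Y+8z)^2}{z^4}\le Cm(\beta+Y)^2H(\epsilon).$$
The claim follows because $\mathbb E[e^{3Y^2/32}(\beta+Y)^2]\le C\beta^2$. $\square$

### 6.2 Regret upper bound

The expected number of rounds $t\le T$ with $\zeta(t)^2>8\ln T$ is at most $e$. They cost at most $3\Delta_{\max}$, and we set them aside.

Fix $\epsilon>0$. We count the remaining rounds with $\epsilon\le\Delta(t)<2\epsilon$. Since $A(t)$ maximizes $A^\top\theta(t)$, inequality (9) shows that in each such round one of three events occurs:
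$$\mathfrak B_t=\{{A^\star}^\top(\mu^\star-\theta(t))\ge\epsilon/3\},\qquad\mathfrak C_t=\{(10\beta+Y)u(t)\ge\epsilon/3\},$$
$$\mathfrak D_t=\{8\zeta(t)\sqrt{w_t(A(t))}\ge\epsilon/3\}.$$

#### 6.2.1 Regret due to $\mathfrak B_t$

This event is impossible if $A^\star$ is empty. Otherwise let $x=\epsilon/(3\sqrt{w_t(A^\star)})$. Since $(x-Y)_+^2\ge x^2/2-Y^2$,
$$\mathbb P_t(\mathfrak B_t)\le e^{-(x-Y)_+^2/128}\le e^{Y^2/128}e^{-x^2/256}\le e^{Y^2/128}\phi_t(\epsilon/12).$$
By Proposition 9 and $H(\epsilon/12)\le144H(\epsilon)$, the expected count is at most $Cm\beta^2H(\epsilon)$.

#### 6.2.2 Regret due to $\mathfrak C_t$

In these rounds $9(10\beta+Y)u(t)\ge\Delta(t)+\epsilon$. Lemma 14(a) bounds the expected count by $Cm\beta^2H(\epsilon)$.

#### 6.2.3 Regret due to $\mathfrak D_t$

This step removes the factor $\ln m$. Let $\omega_t=\max\{w_t(A):\Delta_A<2\epsilon\}$, which is positive in the rounds under study. We have
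$$\mathbb P_t\big(\zeta(t)^2>5\epsilon^2/\omega_t\big)\le e\cdot e^{-5\epsilon^2/(8\omega_t)}\le e\,\phi_t(\epsilon).$$
By Proposition 9, such rounds number at most $Cm\beta^2H(\epsilon)$ in expectation. In the other rounds, $\mathfrak D_t$ implies
$$\omega_t\ge w_t(A(t))\ge\kappa\max\Big(\omega_t,\frac{\epsilon^2}{\ln T}\Big),\qquad\kappa=\frac1{4608}.$$

Group these rounds according to $\omega_t\in[y,2y)$, where $y=2^j\kappa\epsilon^2/\ln T$ and $j\ge0$. Let $\tau$ be the first round of a group. Every action played in the group has $w_\tau(A(t))<2y$. The items with $N_i(t)\ge4N_i(\tau)/\kappa$ therefore contribute at most $\kappa y/2$ to $w_t(A(t))$, and the other items contribute at least $\kappa y/2$.

By Lemma 14(b), each item makes a total contribution of the second kind of at most $1+\ln(1+4/\kappa)$. Only items with $\delta_i<2\epsilon$ occur, and there are at most $9\epsilon^2H(\epsilon)$ of them. The group thus has at most $C\epsilon^2H(\epsilon)/y$ rounds. Summing over $j$ gives at most $CH(\epsilon)\ln T$ rounds.

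#### 6.2.4 Putting everything together

For $T\ge3$,
$$m\ln\ln T=m\ln m+m\ln\frac{\ln T}{m}\le m\ln m+\ln T.\tag{10}$$
Hence $m\beta^2\le C(\ln T+m\ln d)$, and the rounds counted above cost at most $C\epsilon H(\epsilon)(\ln T+m\ln d)$ in expectation. Sum over $\epsilon_j=2^j\Delta_{\min}$, using
$$\sum_{j\ge0}\frac{\epsilon_j}{(\delta_i+\epsilon_j)^2}\le\frac C{\max(\delta_i,\Delta_{\min})}.$$
This proves Theorem 2. $\square$

## 7 Conclusion

A mismatched sampler with one linear maximization per round can attain the optimal worst-case gap-dependent regret, including the term that does not grow with $T$. A plain Gaussian sampler with a shifted mean comes within a factor $\ln d$ on that term. We leave open whether such samplers can also replace $dm$ by the squared Gaussian width of [6] on action sets where the latter is smaller.

## References

[1] R. Zhang and R. Combes. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. NeurIPS, 2024. arXiv:2410.05441.

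[2] B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.

[3] R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.

[4] R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.

[5] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.

[6] A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.

[7] S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. ICML, 2018.

[8] P. Perrault, E. Boursier, V. Perchet and M. Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. NeurIPS, 2020.

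[9] P. Perrault. When combinatorial Thompson sampling meets approximation regret. NeurIPS, 2022.

[10] R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. NeurIPS, 2021.

[11] J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. Mathematics of Operations Research, 2014.

[12] Z. Huang, B. Hu and J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277.

[13] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[14] X. Liu, P.-C. Hsieh et al. Exploration through reward biasing: reward-biased maximum likelihood estimation for stochastic multi-armed bandits. ICML, 2020.

[15] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.

[16] T. Jin, P. Xu, J. Shi, X. Xiao and Q. Gu. MOTS: minimax optimal Thompson sampling. ICML, 2021.

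[17] S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014.

[18] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Management Science, 1972.

[19] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[20] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

[21] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Proofs of the Remaining Results

### A.1 Proof of Theorem 3

We keep the definitions of $w_t$, $u$, $Y$ and $\zeta$ from Section 6. Put
$$K=\frac{dm^2}{\Delta_{\min}^2},\qquad\epsilon=\frac{\Delta_{\min}}{60},\qquad t_0=C_0(d+K^3),$$
where $C_0$ is a sufficiently large universal constant.

Apply Lemma 13 with $c_A=(\Delta_A+\Delta_{\min})^2$ to obtain $x$ and $\nu$. Let $\mathcal S$ consist of the nonempty actions in $\{A^\star\}\cup\operatorname{supp}x$, so that $|\mathcal S|\le d+2$. For each fixed $A\in\mathcal S$, the variables
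$$\xi_A(s)=A^\top V^{1/2}(s)Z(s)\big/\sqrt{w_s(A)}$$
are standard Gaussian given the past, and hence i.i.d.

**Clean rounds.** Call a round $t\ge t_0$ *clean* if the following hold.

- (a) $Y^2\le24\ln t$, and $\zeta(s)^2\le24\ln t$ for all $s\le t$.
- (b) $A^\top(\mu^\star-\hat\mu(s))\le\sqrt{2f(t)w_s(A)}$ for all $A\in\mathcal S$ and $d<s\le t$.
- (c) For each $A\in\mathcal S$, we have $\xi_A(t)\ge-2\sqrt{\ln t}$, and at least $t^{3/8}$ rounds $s\in(t/2,t]$ have $\xi_A(s)\ge1.1\sqrt{\ln t}$.

By Lemma 11, (a) fails with probability at most $Ct^{-2}$. By Lemma 12, (b) fails with probability at most $Cdt^{-4/3}\ln t$, since $4^me^{-2f(t)/3}\le t^{-4/3}$ when $\ln t\ge3$.

For (c), the bound $Q(1.1\sqrt{\ln t})\ge ct^{-0.605}/\sqrt{\ln t}$ makes the expected number of the required rounds at least $2t^{3/8}$. By the binomial Chernoff bound, (c) fails with probability at most $(d+2)(t^{-2}+e^{-t^{3/8}/4})$.

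The rounds before $t_0$ and the later rounds that are not clean therefore cost at most $C\Delta_{\max}(d+K^3)$ in expectation.

**Counts in a clean round.** Let $t$ be clean. As for (9), condition (a) gives, for $d<s\le t$,
$$A(s)^\top(\theta(s)-\mu^\star)\le C\sqrt{g(s)}\Big(b(s)u(s)+\sqrt{w_s(A(s))\ln t}\Big).\tag{11}$$
Since $g(s)\le Cm$ and $t\ge d$, the right side is at most $C\sqrt{m\ln t}\,u(s)$. By (2) and Lemma 14(a), at most $CK\ln t$ rounds $s\le t$ have $M(s)\ge\epsilon$. This is less than $t^{3/8}$, because $K\le t^{1/3}$ and $t\ge C_0$.

We claim that
$$f(t)w_t(A)\le50(\Delta_A+\epsilon)^2\qquad\text{for all }A\in\mathcal S.\tag{12}$$
Suppose this fails for $A$. The function $g$ decreases on $[16,\infty)$, and $w_s(A)\ge w_t(A)$ for $s\le t$. By (b), each of the rounds $s$ supplied by (c) then satisfies
$$A^\top(\theta(s)-\mu^\star)\ge0.1\sqrt{2f(t)w_s(A)}\ge\Delta_A+\epsilon.$$
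So at least $t^{3/8}$ rounds have $M(s)\ge\epsilon$, a contradiction.

**Regret in clean rounds.** By (b), (c) and (12),
$${A^\star}^\top(\mu^\star-\theta(t))\le3\sqrt{2f(t)w_t(A^\star)}\le30\epsilon=\Delta_{\min}/2.$$
This is trivial if $A^\star$ is empty. The definitions of $g$ and $b$ also give $g(t)b(t)^2\le C(m\ln d+\ln\ln t)$. By (11), every suboptimal clean round $t\le T$ therefore satisfies
$$\Delta(t)\le C\sqrt{m\ln d+\ln\ln T}\;u(t)\qquad\text{or}\qquad\Delta(t)^2\le C_1f(t)w_t(A(t)),$$
with $C_1$ universal.

For rounds of the first kind, apply Lemma 14(a) on each dyadic range of gaps. Their total cost is at most $Cdm(m\ln d+\ln\ln T)/\Delta_{\min}$.

Group the rounds of the second kind according to $f(t)\in(y/2,y]$, where $y=2^{-j}f(T)$ and $j\ge0$. At the first round $\tau$ of a group, (12) gives
$$\sum_i\frac{\nu_i}{N_i(\tau)}=\sum_Ax_Aw_\tau(A)\le\frac{100d}y.$$
The items with $N_i(t)\ge8C_1y\nu_i$ contribute at most $c_{A(t)}/8\le\Delta(t)^2/2$ to $C_1y\,w_t(A(t))$. Apply Lemma 14(b) and concavity to the other items. Over the group, this yields
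$$\sum_t\Delta(t)^2\le2C_1yd\,[1+\ln(1+800C_1)].$$
Summing over groups, the rounds of the second kind cost at most $Cdf(T)/\Delta_{\min}$.

By (10), the two kinds together cost at most $Cd\ln T/\Delta_{\min}+C\Delta_{\min}K\ln d$. Since $K\ln d\le C(K^3+d)$, the theorem follows. $\square$

### A.2 Proof of Theorem 4

It suffices to obtain each of the two terms separately, and then to use the action set corresponding to the larger one.

**The logarithmic term.** This part is classical. Take $\mathcal A=\{e_1,\dots,e_d\}$, with means $\mu^1=\Delta e_1$ and $\mu^j=\Delta e_1+2\Delta e_j$ for $j\ge2$. Let $R$ be the largest regret over these instances, and put $y=R\Delta/d$.

Under $\mu^1$, some item $j\ge2$ is played at most $2R/(d\Delta)$ times in expectation. The laws $P_1,P_j$ of the history thus satisfy $\mathrm{KL}(P_1\|P_j)\le4y$. The Bretagnolle–Huber inequality [21, Theorem 14.2] states that $P_1(E)+P_j(E^c)\ge\frac12e^{-\mathrm{KL}(P_1\|P_j)}$ for every event $E$.

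Let $E$ be the event that item 1 is played at most $T/2$ times. We get $2R\ge\frac{T\Delta}4e^{-4y}$. Hence $1+T\Delta^2/d\le1+8ye^{4y}\le e^{12y}$, that is,
$$R\ge\frac d{12\Delta}\ln\Big(1+\frac{T\Delta^2}d\Big).$$
If $d<400$, this already proves the theorem.

**The term $dm/\Delta$.** Assume $d\ge400$, and put
$$h=\min(m,\lfloor d/400\rfloor),\qquad q=\lfloor d/h\rfloor,\qquad k=\lceil h/2\rceil.$$
Arrange $hq$ items in $h$ groups of size $q$. As in the Gilbert–Varshamov construction, let $\mathcal A$ be a maximal family of sets with one item from each group, any two of which share fewer than $k$ items. A given set shares at least $k$ items with at most $2^hq^{h-k}$ such sets. By maximality,
$$|\mathcal A|\ge2^{-h}q^k\ge(q/4)^k.$$

Draw $A^\star$ uniformly from $\mathcal A$, and set $\mu^\star=aA^\star$ with $a=2\Delta/h$. All other actions have gaps in $[\Delta,2\Delta]$. Let
$$n=\lceil1/(4a^2)\rceil,\qquad T_0=n\lfloor q/200\rfloor.$$
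Then $T_0\ge2n$ and $T_0\ge c\,dm/\Delta^2$. Since $\Delta\le1$, we have $n\le2h^2/\Delta^2$, so $T_0\le T$.

Say that an item is *opened* when it is observed for the $n$-th time. Let $E$ be the event that at least $k$ items of $A^\star$ are opened by time $T_0$. Outside $E$, at least $h/2$ items of $A^\star$ are played fewer than $n$ times, so the gaps sum to at least
$$a\,\frac h2\,(T_0-n)\ge\frac{\Delta T_0}2.$$
It remains to prove that $\mathbb P(E)\le1/2$.

Let $\mathbb P'$ be the law under which the first $n-1$ observations of every item have mean zero, with everything else unchanged. Only $h(n-1)$ pre-drawn observations are affected, so
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le h(n-1)a^2/2\le k/4.$$

Under $\mathbb P'$, fix the centered noises and the learner's random seed. List the items opened by time $T_0$ in order of opening, breaking ties by index. The list has length at most $hT_0/n\le kq/100$. On $E$, record the positions in this list of the first $k$ items that belong to $A^\star$.

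This record determines $A^\star$. Indeed, observations of an item do not depend on $A^\star$ before the item is opened. For every item opened before the $k$-th recorded one, the record says whether it belongs to $A^\star$. The run can therefore be replayed until all $k$ recorded items are identified, and $k$ items lie in at most one action.

There are at most $(eq/100)^k$ records, so
$$\mathbb P'(E)\le(4e/100)^k\le e^{-2k}.$$
Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\ln(1/\mathbb P'(E))-\ln2$. Therefore
$$\mathbb P(E)\le\frac{k/4+\ln2}{2k}<\frac12.\qquad\square$$

## B Concentration Results

**Lemma 10.** For $a,x>0$ and either sign,
$$\mathbb P(\exists n:\ \pm S_i(n)\ge a+xn)\le e^{-2ax}.\tag{13}$$
Moreover, the bounds (3) hold.

**Proof.** Inequality (13) is Ville's maximal inequality for the nonnegative supermartingale $\exp(\pm2xS_i(n)-2x^2n)$.

By (13), the independent variables $2\eta D_i(\eta)$ are each stochastically dominated by a standard exponential. This gives the bounds on $G_i$ and $\Gamma_k$.

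For $y>0$, we have $\mathbb P(S_i(n)/n-1/\eta>y)\le e^{-n/(2\eta^2)}e^{-ny^2/2}$. Hence
$$\|(S_i(n)/n-1/\eta)_+\|_3\le Cn^{-1/2}e^{-n/(6\eta^2)}.$$
These norms sum over $n$ to at most $C\eta$, so $\|F_k\|_3\le C$.

Finally, if the $i$-th summand of $J_k$ exceeds $y$, then $S_i(n)\ge n_k/\eta+ny/\eta$ for some $n$. By (13), this has probability at most $e^{-2dy/m}$. Independence gives $\mathbb Ee^{J_k}\le(1-m/(2d))^{-d}\le2^m$, where we used $1-v/2\ge2^{-v}$ for $v\in[0,1]$. $\square$

**Lemma 11.** We have $\mathbb Ee^{Y^2/8}\le e$ and $\mathbb Ee^{\zeta(t)^2/8}\le e$.

**Proof.** Taking $a=z/2$ and $x=z/(2N)$ in (13) gives
$$\mathbb P\Big(\max_{n\le N}|S_i(n)|\ge z\Big)\le2e^{-z^2/(2N)}.$$
Let $Y_i=\sup_n(|S_i(n)|/\sqrt n-b(n))_+$. Splitting $n$ into the ranges $[2^j,2^{j+1})$, we get
$$\mathbb P(Y_i>y)\le\sum_{j\ge0}2e^{-(b(2^j)+y)^2/4}\le\sum_{j\ge0}\frac{e^{-y^2/4}}{2d(1+j)^2}\le\frac{e^{-y^2/4}}d.$$
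Integration yields $\mathbb Ee^{Y_i^2/8}\le1+1/d$, and independence gives the first claim. The variables $(|Z_i(t)|-b(1))_+$ satisfy the same tail bound, which gives the second. $\square$

**Lemma 12.** Fix a nonempty action $A$, a time $t>d$ and $x>0$. With probability at least $1-(2+\log_2t)\,4^me^{-2x/3}$,
$$A^\top(\mu^\star-\hat\mu(s))\le\sqrt{2x\,w_s(A)}\qquad\text{for all }d<s\le t.$$

**Proof.** Fix $\eta>0$. The Chernoff bound with parameter $3/4$ shows that $\sum_{i\in A}2\eta D_i(\eta)\le8x/9$, except with probability $4^me^{-2x/3}$. On this event, for all $s$,
$$A^\top(\mu^\star-\hat\mu(s))\le\eta\,w_s(A)+\frac{4x}{9\eta}.$$
If $\eta$ is within a factor $\sqrt2$ of $\frac23\sqrt{x/w_s(A)}$, the right side is at most $\sqrt{2x\,w_s(A)}$. Since $1/t\le w_s(A)\le t$, a deterministic grid of at most $2+\log_2t$ values of $\eta$ covers all cases. A union bound over the grid concludes. $\square$

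## C Design and Counting Results

**Lemma 13.** Given positive costs $(c_A)_{A\in\mathcal A}$, there are weights $x_A\ge0$, at most $d+1$ of them nonzero, such that $\nu=\sum_Ax_AA$ is positive and
$$\sum_{i\in A}\frac1{\nu_i}\le c_A\quad\text{for all }A\in\mathcal A,\qquad\sum_Ax_Ac_A=d.$$

**Proof.** Maximize $\sum_i\ln\nu_i-\sum_Ax_Ac_A$ over $x\ge0$. The objective is upper semicontinuous, is finite at positive $x$, and tends to $-\infty$ as $\|x\|\to\infty$. A maximizer therefore exists, and it has $\nu>0$.

At this maximizer, the partial derivative $\sum_{i\in A}1/\nu_i-c_A$ is nonpositive, and it vanishes if $x_A>0$. Multiplying by $x_A$ and summing gives the equality. By Carathéodory's theorem for cones, $(\nu,d)$ is a nonnegative combination of at most $d+1$ of the vectors $(A,c_A)$. $\square$

**Lemma 14.** The following hold on every sample path.

(a) For $\kappa,\epsilon>0$, at most $4\kappa^2mH(\epsilon)\le4\kappa^2md/\epsilon^2$ rounds $t>d$ satisfy $\kappa u(t)\ge\Delta(t)+\epsilon$.

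(b) For every item $i$, every $\tau>d$ and every $a>0$,
$$\sum_{t\ge\tau}\frac{\mathbf 1\{i\in A(t),\ N_i(t)<a\}}{N_i(t)}\le1+\ln\Big(1+\frac a{N_i(\tau)}\Big).$$

**Proof.** For (a), take any $n$ such rounds, and suppose that item $i$ is played in $v_i$ of them. Its counts in these rounds are distinct positive integers, and $\delta_i\le\Delta(t)$ whenever $i\in A(t)$. Since $\sum_iv_i\le mn$, Cauchy–Schwarz gives
$$n\le\kappa\sum_t\sum_{i\in A(t)}\frac{N_i(t)^{-1/2}}{\delta_i+\epsilon}\le2\kappa\sum_i\frac{\sqrt{v_i}}{\delta_i+\epsilon}\le2\kappa\sqrt{mnH(\epsilon)}.$$

For (b), the sum is at most $\sum_{N_i(\tau)\le n<a}1/n$. Bound the first term by $1$ and compare the others with an integral. $\square$
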